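# Rent-or-Buy with Many Experts and Few Random Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollapudi and Panigrahi determined the optimal deterministic consistency for ski rental with $k$ experts. We show how far it can be improved by randomizing over at most $m$ buying times. When one expert is exactly right, the classical ratio $e/(e-1)$ can be beaten if and only if $k<2m$, and we find the exact optimal ratio in this range. For $2\le m\le k$, with or without prediction errors, the experts lower the best advice-free $m$-point ratio by $\Theta(\min\{1/k,\,m^3/k^2\})$. For fixed $m\ge2$ we also find the leading constant. Our algorithms for these bounds choose their probabilities after seeing the predictions. With a fixed number of fair coins, we prove that the gain is exponentially small in $k$.

## 1. Introduction

A company that rents computing capacity must decide when to build its own, without knowing how long demand will last. It can reduce the risk by consulting several forecasts. It can also hedge, by randomizing the date of the purchase or by spreading the purchase over time. The classical optimal hedge uses a continuum of dates, whereas capacity is built in a few installments.

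Gollapudi & Panigrahi (2019) solved the problem with $k$ forecasts and a single date. If one forecast is correct, the optimal ratio is the $k$-acci constant, which is $2-\Theta(2^{-k})$. Already for two experts this is the golden ratio $1.618\ldots$, which is worse than the ratio $e/(e-1)=1.581\ldots$ that randomization gives with no advice. However, they also showed that two experts and two dates give $4/3$. In this paper we ask how many dates it takes to make good use of $k$ experts.

**The model.** Renting costs 1 per unit of time, and we scale the buying cost to 1. In a season of length $x>0$, the buying time $t\in[0,\infty]$ costs $x$ if $x\le t$, and $1+t$ otherwise. The optimal cost is $\bar x=\min(x,1)$.

An *$m$-point algorithm* sees $k$ predictions of $x$ and chooses a distribution on at most $m$ buying times. Its expected cost is $C(x)$. Equivalently, it buys a divisible resource deterministically in at most $m$ installments. The algorithm is *fair* if the distribution is uniform on a list of $m$ times, with repetitions allowed. An algorithm with $r$ unbiased random bits is fair with $m=2^r$.

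**Performance measures.** Let $\Delta(x)$ be the distance from $x$ to the nearest prediction. We use both consistency notions of Gollapudi and Panigrahi.

- *Zero error:* $C(x)\le\alpha\bar x$ whenever $x$ is one of the predictions. The best $\alpha$ for $m$-point algorithms is $\eta_{k,m}$.
- *Non-zero error:* $C(x)\le\alpha(\bar x+\Delta(x))$ for all $x$. The best $\alpha$ is $\gamma_{k,m}\ge\eta_{k,m}$.

Both quantities are nondecreasing in $k$, since experts may agree. An algorithm is $\beta$-*robust* if $C(x)\le\beta\bar x$ for all $x$. Without advice, the best $m$-point ratio is
$$\rho_m=\frac1{1-(1+1/m)^{-m}}.$$
We regard this last fact as folklore, and include a proof in Section 2.

**Related work.** The ratios $2$ and $e/(e-1)$ are due to Karlin et al. (1988; 1994). Consistency and robustness come from Lykouris & Vassilvitskii (2018) and Kumar et al. (2018). Wei & Zhang (2020) proved tight trade-offs for one prediction. Multiple predictions have also been studied for multi-shop ski rental (Wang et al., 2020) and for covering problems (Anand et al., 2022).

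The closest work is Gollapudi & Panigrahi (2019), which determines $\eta_{k,1}$ and $\gamma_{k,1}$. It also announces tight zero-error bounds for unrestricted randomization, so we claim no novelty for that endpoint. We borrow its idea of buying in an interval that contains no prediction, and away from the ends of that interval when there are errors.

Algorithms with few random bits were introduced by Reingold et al. (1994). Cosson & Massoulié (2024) study them for metrical task systems. Shifting a schedule relative to $k$ given points is used by Angelopoulos et al. (2024) for contract scheduling and by Meng (2026) for multislope ski rental. In our problem a shift has a quadratic cost, which determines the rates. The expressions $(1+1/m)^m$ and $(1-1/k)^k$ also occur in online matching (Kalyanasundaram & Pruhs, 2000; Feng & Niazadeh, 2025). We know of no earlier study of $\eta_{k,m}$ or $\gamma_{k,m}$ for $1<m<k$.

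**Our Contributions.**

- For zero error, we prove that $\eta_{k,m}<e/(e-1)$ exactly when $k<2m$, and we give a closed form in this range. The comparison with the golden ratio above is the case $m=1$. For fair algorithms with fixed $m$, we show that the gain from the experts decays exponentially in $k$, and we find the exact rate. (Section 2)
- For all $2\le m\le k$, we show that $\rho_m-\eta_{k,m}$ and $\rho_m-\gamma_{k,m}$ are both $\Theta(\min\{1/k,m^3/k^2\})$, with absolute constants. Thus the gain saturates at about $k^{1/3}$ buying times. (Section 3)
- For fixed $m\ge2$, we find both leading constants and attain them with robustness $\rho_m+O(1/k)$. For example,
$$\eta_{k,2}=\frac95-(1+o(1))\Big(\frac{3\pi}{5k}\Big)^2,\qquad \gamma_{k,2}=\frac95-(1+o(1))\Big(\frac{9\pi}{25k}\Big)^2 .$$
(Section 4)

**Why a Second Buying Time Changes the Rate.** We close with an informal explanation. Without advice, a deterministic algorithm buys at time 1, and moving this time by $y$ costs order $|y|$. A gap of length $g$ between predictions repays order $g$. The adversary can therefore let the gaps grow geometrically away from 1, and $O(\log(1/\delta))$ predictions hold the gain to $\delta$.

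A two-point algorithm buys at $1/2$ or at $1$. If it moves the first time by $y$ and readjusts its probabilities, it loses only order $y^2$. The gaps near $1/2$ must now have length $O(\delta+y^2)$. This takes on the order of $\int dy/(\delta+y^2)=\pi/\sqrt\delta$ predictions.

## 2. Zero Prediction Error: Cutting and Choosing

We first express the cost in a convenient form. Consider a strategy with times $0\le t_1\le\dots\le t_r\le1$ and probabilities $q_1,\dots,q_r\ge0$. Put $t_0=0$ and $t_{r+1}=\infty$. For $\alpha>1$, define
$$W_j=\alpha-1+\sum_{i=1}^jq_i,\qquad Z_j=\alpha-1+\sum_{i=1}^jW_{i-1}(t_i-t_{i-1}).$$
Summation by parts gives $\sum_{i\le j}q_i(1+t_i)=W_j(1+t_j)-Z_j$. The remaining outcomes have total probability $\alpha-W_j$, and each costs at least $\bar x$. Hence
$$C(x)-\alpha x=W_j(1+t_j-x)-Z_j\qquad(t_j<x\le t_{j+1}),\tag{1}$$
$$C(x)-\alpha\bar x\ge W_j(1+t_j-\bar x)-Z_j\qquad(x>t_j).\tag{2}$$
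Our lower bounds use only seasons $x\in(0,1]\cup\{2\}$. For these seasons, replacing a buying time above 1 by 1 never increases the cost. So the assumption $t_r\le1$ loses nothing.

Given $g_1,\dots,g_r\in[0,1)$ and $g_0=0$, put $u_j=t_j+g_j$ and $h_j=t_j-u_{j-1}$. Define the *score*
$$\Phi=\sum_{j=1}^r\ln\frac{1+h_j}{1-g_j}=\sum_{j=1}^r\ln\Big(1+\frac{u_j-u_{j-1}}{1-g_j}\Big).\tag{3}$$
If all $h_j\ge0$ and $0<u_r\le1$, we call the intervals $[t_j,u_j]$ *windows*. A window may be a single point. Write
$$\Lambda(\alpha)=\ln\frac{\alpha}{\alpha-1},\qquad V_m=\Lambda(\rho_m)=m\ln(1+1/m).$$
The function $\Lambda$ is decreasing, and $\Lambda(e/(e-1))=1$.

```
Compute the score Φ of the windows, and solve Λ(α) = Φ
W_0 = α − 1
for j = 1 to r do
    W_j = W_{j−1} · (1 + h_j) / (1 − g_j)
end for
Buy at time t_j with probability W_j − W_{j−1}
```
*Figure 1. The strategy defined by a list of windows*

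**Lemma 1.** *The strategy in Fig. 1 has $C(x)=\alpha x+W_j(u_j-x)$ for $x\in(t_j,u_j)$, and $C(x)\le\alpha\bar x$ for all other $x$.*

*Proof.* The $W_j$ are nondecreasing and $W_r=(\alpha-1)e^\Phi=\alpha$, so the probabilities are valid. By induction, $Z_j=W_{j-1}(1+h_j)=W_j(1-g_j)$. Thus (1) reads $C(x)=\alpha x+W_j(u_j-x)$, which is at most $\alpha x$ when $x\ge u_j$. For $x>1$ it equals $\alpha u_r\le\alpha$. ∎

**Lemma 2.** *If a strategy satisfies $W_j(1-g_j)\le Z_j$ for all $j$, where $g_j\in[0,1)$, then $\Lambda(\alpha)\le\Phi$. The intervals $[t_j,u_j]$ may overlap.*

*Proof.* We have
$$Z_j=Z_{j-1}+W_{j-1}(t_j-t_{j-1})\le Z_{j-1}\frac{1+h_j}{1-g_{j-1}}.$$
Multiplying these inequalities gives $\alpha=W_r\le Z_r/(1-g_r)\le(\alpha-1)e^\Phi$. ∎

The two lemmas give the advice-free ratio $\rho_m$. The windows $t_j=u_j=j/m$ attain it. Conversely, an $\alpha$-robust strategy has $W_j\le Z_j$, by (2) with $x\downarrow t_j$, or with $x=2$ if $t_j=1$. By concavity, $\Lambda(\alpha)\le\sum_j\ln(1+t_j-t_{j-1})\le V_m$.

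With advice, the problem becomes a game. The adversary cuts $[0,1]$ into $k$ intervals of positive length, called *pieces*. The algorithm then selects between 1 and $m$ pieces as its windows.

**Theorem 1.** *For $k\ge2$ and $m\ge1$,*
$$\Lambda(\eta_{k,m})=\inf_{\text{partitions}}\ \max_{\text{selections}}\ \Phi .$$

*Proof.* If all predictions are below 1, buying at time 1 is optimal. Otherwise at most $k-1$ predictions lie in $(0,1)$. Cut at these, add further cuts if needed, and apply Lemma 1 to the best selection.

Conversely, given a partition, let the predictions be its $k-1$ interior cuts and the number 2. Take an $\alpha$-consistent strategy. Move each buying time down to the nearest left endpoint of a piece, and merge equal times. This does not increase the cost at any prediction. Each $t_j$ now starts a piece $[t_j,u_j]$. Applying (2) at the first prediction after $t_j$ gives $W_j(1-g_j)\le Z_j$, and Lemma 2 completes the proof. ∎

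### 2.1. The Threshold at $k=2m$

For $m=1$, equalizing the scores of the $k$ pieces gives the equations that define the $k$-acci constant. For larger $m$ there are usually too many selections to equalize. We can nevertheless solve the game whenever the algorithm may select more than half of the pieces.

**Theorem 2.** *Let $2\le m\le k\le2m-1$, and let $g$ be the positive root of $(2m-k)g^2+(k-1)g=1$. Then*
$$\frac{\eta_{k,m}}{\eta_{k,m}-1}=\frac{(1+g)^{k-m}}{(k-1)\,g\,(1-g)^{m-1}}>e .$$

*Remark.* For example, $\eta_{2,2}=4/3$ and $\eta_{3,2}=(5+4\sqrt2)/7=1.522\ldots$. For $m\ge k\ge2$, Theorems 1 and 2 give $\eta_{k,m}=\eta_{k,k}=1/(1-(1-1/k)^k)$. Since also $\eta_{1,m}=1$, we have $\eta_{k,m}<e/(e-1)$ whenever $k<2m$.

*Proof of Theorem 2.* Put $q=(k-m)/(k-1)\le1/2$ and
$$\psi(z)=q\ln(1+z)-(1-q)\ln(1-z),\qquad f(z)=(k-1)\psi(z)-\ln((k-1)z).$$
We must show that $\Lambda(\eta_{k,m})=f(g)>1$.

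Since $q\le1/2$, the function $\psi$ is convex on $[0,1)$, so $f$ is convex on $(0,1/(k-1))$. The equation $f'(z)=0$ is the quadratic defining $g$, so $g$ minimizes $f$. Also $\psi(0)=0$ and $\psi'(0)=1$, so $\psi(z)\ge z$. Together with $-\ln a>1-a$ for $a<1$, this gives $f>1$.

Now let the pieces have lengths $\ell_1,\dots,\ell_k$. Choose $\sigma$ uniformly modulo $k-1$. Among the first $k-1$ pieces, skip those with indices $\sigma+2,\sigma+4,\dots,\sigma+2(k-m)$ modulo $k-1$. Select the other $m$ pieces, including the last one.

Because $2(k-m)\le k-1$, no two skipped pieces are adjacent. Each of the first $k-1$ pieces is skipped with probability $q$. By Jensen's inequality,
$$\mathbb E\,\Phi=\sum_{i<k}\psi(\ell_i)-\ln(1-\ell_k)\ge f\Big(\frac{1-\ell_k}{k-1}\Big)\ge f(g).$$
So some selection has score at least $f(g)$.

For the converse, consider any partition into $k-1$ pieces of length $z$ followed by one piece of length $\ell\ge z^2$. Selecting every piece would score $-(k-1)\ln(1-z)-\ln(1-\ell)$. Since $1+nz\le(1+z)^n$, each skipped piece among the first $k-1$ contributes at most $\ln(1+z)$ in place of $-\ln(1-z)$. If the last piece is skipped, it contributes $0$ in place of $-\ln(1-\ell)$.

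In both cases the change is at most $\ln(1-z^2)$. At least $k-m$ pieces are skipped, so
$$\Phi\le(k-m)\ln(1+z)-(m-1)\ln(1-z)-\ln(1-\ell).\tag{4}$$
Taking $z=g$ and $\ell=(2m-k)g^2$ makes the right side $f(g)$. ∎

Next, we show that one more expert puts $e/(e-1)$ out of reach.

**Theorem 3.** *If $m\ge1$ and $k\ge2m$, then $\eta_{k,m}>e/(e-1)$.*

*Proof.* We may take $k=2m$. Let $z>0$ solve $(2m-1)z+z^2=1$, and put $\ell=z^2$. The proof of (4) used only $m\le k$ and $\ell\ge z^2$. It gives
$$\Phi\le(2m-1)\operatorname{artanh}z-\tfrac12\ln(1-z^2)=1+\sum_{n\ge1}\Big(\frac1{2n+1}-\frac1{2n-1}+\frac1{2n}\Big)z^{2n},$$
where we substituted $2m-1=(1-z^2)/z$. The first coefficient is $-1/6$, and the others are at most $1/5$. Since $1-z^2\ge z$, we have $z^2/(1-z^2)\le z<2/3$. Therefore $\Phi\le1-z^2/6+2z^2/15<1$ for every selection. ∎

### 2.2. Fair Coins

A fair algorithm cannot readjust its probabilities. We show that it therefore keeps the exponential decay of the deterministic case. Define $\zeta\ge1$ and $N_m$ by
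$$\sum_{j=0}^{m-1}\frac1{\zeta+j}=1,\qquad N_m=\sum_{j=1}^m\frac1{\ln(\zeta+j)}.$$

**Theorem 4.** *Fix $m\ge1$. The best ratio of a fair $m$-point algorithm without advice is $1+\zeta/m$. With $k$ experts and zero error, its best consistency is $1+\zeta/m-\Theta(e^{-k/N_m})$ as $k\to\infty$.*

*Proof.* For small $\varepsilon>0$, put
$$\alpha=1+\frac{\zeta-\varepsilon}{m},\qquad R_j=\zeta-\varepsilon+j,\qquad \tau_j=\sum_{i=0}^{j-1}\frac1{R_i}.$$
Then $\tau_{m-1}<1$, and $\kappa:=\tau_m-1$ is positive and $\Theta(\varepsilon)$. By induction, $\sum_{i=1}^j(1+\tau_i)=R_j\tau_j$.

Write the ordered buying times as $t_j=\tau_j-d_j\in[0,1]$. For $x>t_j$ we have $mC(x)\ge\sum_{i\le j}(1+t_i)+(m-j)\bar x$, that is,
$$m\,(C(x)-\alpha\bar x)\ge R_j(\tau_j-\bar x)-\sum_{i=1}^jd_i.\tag{5}$$
Equality holds if $x\le t_{j+1}$.

*The algorithm.* Consider the intervals $(\tau_j-d,\ \tau_j-d/R_j)$ with $d=\kappa R_mR_j^n$, where $1\le j\le m$, $n\ge1$ and $d\le\tau_j-\tau_{j-1}$. They are disjoint and lie in $(0,1)$. There are $N_m\ln(1/\varepsilon)-O(1)$ of them. If this number exceeds $k$, one of them contains no prediction.

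For that interval set $t_j=\tau_j-d$, and for $i\ne j$ set $t_i=\min(\tau_i,1)$. Consider (5) at a prediction $x\in(t_i,t_{i+1}]$.

- If $i=j$, then $\bar x\ge\tau_j-d/R_j$.
- If $i\ne j$ and $i<m$, then $\bar x>\tau_i$.
- If $i=m\ne j$, then $R_m(\tau_m-\bar x)=R_m\kappa\le d$.

In each case $C(x)\le\alpha\bar x$.

*The lower bound.* Put $b_j=3^{j-m}\kappa$ and $f_{j,n}=b_j(1+R_j^n)/2$ for $n\ge0$. Predict all positive numbers $\tau_j-f_{j,n}$, but replace $\tau_m-f_{m,0}=1$ by 2. This uses $N_m\ln(1/\varepsilon)+O(1)$ predictions. Suppose that some fair strategy is $\alpha$-consistent on them.

Assume inductively that $d_i\le b_i$ for $i<j$. Then $\sum_{i<j}d_i<(R_j-1)b_j/2$. If the prediction with index $(j,n)$ exceeds $t_j$, then (5) gives
$$d_j>R_jf_{j,n}-(R_j-1)b_j/2=f_{j,n+1}.$$
So $\tau_j-f_{j,n+1}>t_j\ge0$, and the prediction $(j,n+1)$ exists and exceeds $t_j$. This cannot continue forever. Hence the prediction $(j,0)$ is at most $t_j$. For $j<m$ this says $d_j\le b_j$, which continues the induction. For $j=m$ it says $t_m\ge2$, a contradiction.

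Taking $\varepsilon$ to be suitable constant multiples of $e^{-k/N_m}$ proves the second claim. For the first, the times $t_j=\tau_j$ with $\varepsilon=0$ attain $1+\zeta/m$ without advice, and the lower bound shows that nothing smaller is possible. ∎

## 3. Non-Zero Prediction Errors: The Gain for All $2\le m\le k$

We return to general $m$-point algorithms. To tolerate errors, it suffices to leave some empty space before each window.

**Lemma 3.** *Suppose that no interval $(t_j-W_jg_j/\alpha,\ u_j)$ contains a prediction. Then the strategy in Fig. 1 has $C(x)\le\alpha(\bar x+\Delta(x))$ for all $x$.*

*Proof.* For $x\in(t_j,u_j)$, since $W_j\le\alpha$,
$$\Delta(x)\ge\min\{u_j-x,\ W_jg_j/\alpha\}\ge W_j(u_j-x)/\alpha .$$
Now apply Lemma 1. ∎

The slope of $\Lambda^{-1}$ is at least $-2$ on $[\ln2,\infty)$, and at most a negative constant on $[\ln2,2]$. Since $V_m\in[\ln2,1)$, it suffices to bound $\Phi-V_m$ in the next two proofs. In both we write
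$$L_j=u_j-u_{j-1},\qquad Q=\sum_{j=1}^m(L_j-1/m)^2.$$

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $2\le m\le k$,*
$$\gamma_{k,m}\le\rho_m-c\min\{1/k,\ m^3/k^2\}.$$

*Proof.* We shift all buying times together, with the largest shift in the middle. Let $d_j=\min(j,m-j)$ and $0<\sigma\le1/m$. For $s$ uniform in $[0,\sigma]$, put $u_j=(j+sd_j)/m$. For $1\le j<m$, the point $u_j$ is uniform in an interval $I_j$ that starts at $j/m$ and has length $\sigma d_j/m\le1/(2m)$. These intervals are disjoint.

Let $2g_j$ be the distance from $u_j$ back to the nearest prediction or to $j/m$, whichever is closer. Let $g_m=0$. The windows $[u_j-g_j,u_j]$ satisfy Lemma 3.

If $I_j$ contains $n_j$ predictions, they cut it into at most $n_j+1$ parts. The sum of the squared lengths of these parts is $4|I_j|\,\mathbb E g_j$, so $\mathbb E g_j\ge|I_j|/(4(n_j+1))$. We also have
$$\sum_j(n_j+1)\le2k,\qquad \sum_j\sqrt{d_j}\ge\frac{\sum_jd_j}{\sqrt{m/2}}\ge\frac{2m^2/9}{\sqrt{m/2}}.$$
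By Cauchy–Schwarz,
$$\sum_j\mathbb E g_j\ge\frac{\big(\sum_j\sqrt{|I_j|}\big)^2}{8k}\ge\frac{\sigma m^2}{81k}.$$

Next, $\sum_jL_j=1$, $1/(2m)\le L_j\le1$ and $Q\le\sigma^2/m$. Each term of (3) is at least $\ln(1+L_j+L_jg_j)\ge\ln(1+L_j)+L_jg_j/4$. Taylor's theorem gives $\sum_j\ln(1+L_j)\ge V_m-Q/2$. Hence
$$\mathbb E\,\Phi\ge V_m+\frac{\sigma m}{648k}-\frac{\sigma^2}{2m}.$$
With $\sigma=\min\{1/m,\ m^2/(648k)\}$, the right side is at least $V_m+\sigma m/(1296k)$. The algorithm fixes one value of $s$ whose score is at least this large, so it uses only $m$ buying times. ∎

The matching lower bound holds even with zero error. We build the hard instance from a prescribed profile of piece lengths.

**Lemma 4.** *Let $G:[0,1]\to(0,\infty)$ be $\lambda$-Lipschitz, with $\lambda<1$. There is a partition of $[0,1]$ into at most $1+(1+\lambda)\int_0^1dz/G(z)$ pieces in which each piece $[p,p']$ has length at most $G(p')$. This length is also at most $G(z)/(1-\lambda)$ for every $z\in[p,p']$.*

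*Proof.* Start from $p'=1$ and repeatedly cut at $\max\{0,p'-G(p')\}$. On each piece $G\le(1+\lambda)G(p')$, so every piece except the leftmost contributes at least $1/(1+\lambda)$ to the integral. Finally, $p'-p\le G(p')\le G(z)+\lambda(p'-p)$. ∎

**Theorem 6.** *There is an absolute constant $c'$ such that, for all $k,m\ge2$,*
$$\eta_{k,m}\ge\rho_m-c'\min\{1/k,\ m^3/k^2\}.$$

*Proof.* If a selection has $r<m$ pieces, pad it with point windows at $u_r$. This does not change its score. The second derivative of $\ln(1+L)$ is at most $-1/4$ on $[0,1]$, and $\sum_jL_j\le1$. So (3) gives
$$\Phi\le\sum_j\ln(1+L_j)+\sum_j\frac{L_jg_j}{1-g_j}\le V_m-\frac Q8+\max_j\frac{g_j}{1-g_j}.\tag{6}$$
With $k$ equal pieces, this gives $\Lambda(\eta_{k,m})\le V_m+1/(k-1)$.

For the other bound, put $\delta=(16\pi)^2m^3/k^2$. If $\delta>1/4$, the bound just proved suffices. Otherwise apply Lemma 4 to
$$G(z)=\delta+\frac{\operatorname{dist}(z,\frac1m\mathbb Z)^2}{16m}<\frac12 .$$
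The number of pieces is at most $1+2m\pi\sqrt{16m/\delta}=1+k/2\le k$. For any selection, Cauchy–Schwarz gives $(u_j-j/m)^2\le mQ$, and so $g_j\le G(u_j)\le\delta+Q/16$. By (6), $\Phi\le V_m+2\delta$. Theorem 1 and monotonicity in $k$ complete the proof. ∎

## 4. A Robust Algorithm with the Optimal Constant

We now fix $m\ge2$ and find the best shape for the shift. We treat the two notions of consistency together. For $1\le j<m$, define the weights
$$w_j=1\quad\text{(zero error)},\qquad w_j=\frac1{1+(1+1/m)^{j-m}}\quad\text{(non-zero error)}.$$
By Lemmas 1 and 3, $w_j$ is asymptotically the fraction of a gap near $j/m$ that can serve as a window. Define the positive definite form
$$\mathcal E(y)=y_1^2+\sum_{j=2}^{m-1}(y_j-y_{j-1})^2+y_{m-1}^2 .$$

Let $v$ maximize the strictly concave function $4\sum_j\sqrt{w_jv_j}-\mathcal E(v)$ over $[0,\infty)^{m-1}$. All its coordinates are positive, because the square root has infinite slope at 0. With $v_0=v_m=0$, it satisfies
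$$2v_j-v_{j-1}-v_{j+1}=\sqrt{w_j/v_j}.\tag{7}$$
Multiplying by $v_j$ and summing shows that $H:=\sum_j\sqrt{w_jv_j}$ equals $\mathcal E(v)$. Our constant is
$$K=\frac{2\pi^2\rho_m(\rho_m-1)H^3}{m^2}.$$
For $m=2$, we get $H^3=w_1^2/2$ and $K=(3\pi w_1/5)^2$, where $w_1$ is $1$ or $3/5$. These are the values stated in the introduction.

We need two estimates. The first is a discrete Hardy inequality, proved in the standard way. Summing $2y_jy_{j-1}\le\frac{v_{j-1}}{v_j}y_j^2+\frac{v_j}{v_{j-1}}y_{j-1}^2$ over $2\le j<m$ and using (7) gives
$$\sum_{j=1}^{m-1}\frac{\sqrt{w_j}}{v_j^{3/2}}\,y_j^2\le\mathcal E(y).\tag{8}$$

For the second, write $t_j=j/m+y_j$ and $\theta=m^2/(2(m+1))$. The $j$th term of (3) is $\ln(1+\frac1m+y_j-y_{j-1}-g_{j-1})-\ln(1-g_j)$. As $y,g\to0$, Taylor expansion gives
$$(m+1)(\Phi-V_m)=\sum_{j<m}g_j+(m+1)g_m+my_m-\theta\mathcal E(y)+o\Big(\sum_{j\le m}g_j+|y_m|+\mathcal E(y)\Big).\tag{9}$$
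Note that $\mathcal E(y)$ does not involve $y_m$.

**Theorem 7.** *Fix $m\ge2$ and either notion of consistency, with the corresponding $K$. As $k\to\infty$, there is an $m$-point algorithm with consistency $\rho_m-(K-o(1))/k^2$ and robustness $\rho_m+O(1/k)$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $k$ be large. All estimates below are uniform over the predictions. Put
$$D=\frac{\pi^2H^3}{(1+\varepsilon)^6\,\theta k^2},\qquad T(s)=D+\theta Hs^2,\qquad z_j(s)=\frac jm+v_js.$$
The predictions cut $[0,1)$ into at most $k+1$ half-open pieces. Let $\ell(z)$ be the length of the piece containing $z$. We claim that some $s$ with $|s|\le k^{-1/2}$ satisfies
$$\sum_{j<m}w_j\,\ell(z_j(s))\ge(1+\varepsilon)^2\,T(s).\tag{10}$$

Suppose not. The ranges of the $z_j$ are disjoint. By Cauchy–Schwarz, $\sum_jv_j/\ell(z_j)\ge H^2/\sum_jw_j\ell(z_j)$. Integrating over $|s|\le k^{-1/2}$ gives
$$k+1\ge\int_0^1\frac{dz}{\ell(z)}\ge\int\sum_{j<m}\frac{v_j\,ds}{\ell(z_j(s))}\ge\frac{H^2}{(1+\varepsilon)^2}\int\frac{ds}{T(s)}.$$
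The last integral is $(1-o(1))\pi/\sqrt{D\theta H}$. So the right side is $(1-o(1))(1+\varepsilon)k$, a contradiction.

The algorithm takes an $s$ satisfying (10), writes $T=T(s)=O(1/k)$, and proceeds as follows.

1. For each $j<m$, shrink the piece containing $z_j(s)$ to an interval $J_j$ that still contains $z_j(s)$, so that $\sum_jw_j|J_j|=(1+\varepsilon)^2T$.
2. Let the $j$th window be the rightmost part of $J_j$, of length $g_j=w_j|J_j|/(1+\varepsilon)$. Let the $m$th window be the point 1.
3. Run Fig. 1 on these windows.

We have $\sum_jg_j=(1+\varepsilon)T$. For $j<m$ we have $y_j=v_js+O(T)$, so $\mathcal E(y)=Hs^2+o(T)$. By (9),
$$(m+1)(\Phi-V_m)=D+\varepsilon T+o(T)\ge D.$$
Since $\Lambda'(\alpha)=-1/(\alpha(\alpha-1))$, it follows that $\alpha\le\rho_m-((1+\varepsilon)^{-6}K-o(1))/k^2$.

For zero error, Lemma 1 shows that the strategy is $\alpha$-consistent. For non-zero error, note that
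$$\frac{W_j}\alpha=\prod_{i>j}\frac{1-g_i}{1+h_i}\longrightarrow(1+1/m)^{j-m}=\frac1{w_j}-1 .$$
Thus $(1+W_j/\alpha)g_j\le|J_j|$ for large $k$, and Lemma 3 applies.

Finally, Lemma 1 bounds the robustness by $\alpha\max_j(u_j/t_j)\le\rho_m+O(1/k)$. The implied constant does not depend on $\varepsilon$. Letting $\varepsilon$ tend to 0 slowly with $k$ proves the theorem. ∎

No $m$-point algorithm has robustness below $\rho_m$. We now show that the constant $K$ cannot be improved, even by giving up robustness altogether.

**Theorem 8.** *Fix $m\ge2$ and either notion of consistency, with the corresponding $K$. As $k\to\infty$, every $m$-point algorithm has consistency at least $\rho_m-(K+o(1))/k^2$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and let $k$ be large.

*The instance.* For $1\le j<m$, put
$$\delta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^4\frac{\pi^2H^2}{\theta k^2},\qquad G_j(z)=\frac1{w_j}\Big(\delta\sqrt{w_jv_j}+\theta\frac{\sqrt{w_j}}{v_j^{3/2}}\Big(z-\frac jm\Big)^2\Big),$$
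and let
$$G(z)=\min\big\{G_1(z),\dots,G_{m-1}(z),\ \varepsilon(\delta+1-z),\ \delta^{1/4}\big\}.$$
Wherever $G_j\le\delta^{1/4}$, its slope is $O(\delta^{1/8})$. So $G$ is $\varepsilon$-Lipschitz for large $k$. Since $\int_{\mathbb R}dz/G_j=\pi\sqrt{w_jv_j}/\sqrt{\delta\theta}$, we have
$$\int_0^1\frac{dz}{G(z)}\le\frac{\pi H}{\sqrt{\delta\theta}}+O(\delta^{-1/4}).$$

Apply Lemma 4 to $(1-\varepsilon)^2G$. It gives at most $k/(1+\varepsilon)+O(\sqrt k)\le k$ pieces. Each has length at most $(1-\varepsilon)G(z)$ for every $z$ in it. The predictions are the interior cuts and the number 2.

*A good strategy is close to the advice-free one.* Consider an $\alpha$-consistent strategy. We may assume $1<\alpha\le\rho_m$. List its times as $t_1\le\dots\le t_m\le1$, allowing zero probabilities. Let $[p_j,p_j')$ be the piece containing $t_j$, or the last piece if $t_j=1$, and let $\ell_j$ be its length. Inequality (2) at the first prediction after $t_j$ gives
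$$W_j-Z_j\le W_j(p_j'-t_j)\le W_j\ell_j.\tag{11}$$

As $k\to\infty$, all $\ell_j\to0$. Every limit point of the bounded data $(\alpha,t,W)$ therefore satisfies $W_j\le Z_j$, and hence $Z_j\le Z_{j-1}(1+t_j-t_{j-1})$. At such a limit point,
$$\alpha=W_m\le Z_m\le(\alpha-1)\prod_j(1+t_j-t_{j-1})\le(\alpha-1)(1+1/m)^m\le\alpha .$$
Equality throughout forces $t_j=j/m$ and $W_j=Z_j=\alpha(1+1/m)^{j-m}$. Thus $y_j\to0$ and $W_j/\alpha\to(1+1/m)^{j-m}$, uniformly over all such strategies.

*Choosing the $g_j$.* For zero error, take $g_j=\ell_j$ for all $j$. By (11), Lemma 2 applies.

For non-zero error, again take $g_m=\ell_m$. For $j<m$ and large $k$, we have $t_j<1$ and $p_j>0$, so $p_j$ is a prediction. Letting $x\downarrow t_j$ in (2) gives
$$W_j-Z_j\le\alpha\Delta(t_j)\le\alpha(t_j-p_j).$$
Together with (11), this yields $(W_j-Z_j)(1/W_j+1/\alpha)\le\ell_j$. So Lemma 2 applies with $g_j=\ell_j\,\alpha/(\alpha+W_j)$.

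In both cases, $g_j=(w_j+o(1))\ell_j$ for $j<m$.

*Bounding the score.* By the choice of $G$ and by (8),
$$\sum_{j<m}g_j\le(1-\varepsilon+o(1))\big(\delta H+\theta\mathcal E(y)\big),\qquad g_m\le\varepsilon(\delta+|y_m|).$$
Substituting in (9) and using $y_m\le0$ gives
$$(m+1)(\Phi-V_m)\le\delta\big(H+(m+1)\varepsilon+o(1)\big)-(\varepsilon-o(1))\,\theta\mathcal E(y)-\big(m-(m+1)\varepsilon-o(1)\big)|y_m| .$$
For large $k$, the two subtracted terms are nonnegative. By Lemma 2,
$$\Lambda(\alpha)\le V_m+(1+O(\varepsilon)+o(1))\frac{2\pi^2H^3}{m^2k^2}.$$
Inverting $\Lambda$ and letting $\varepsilon\to0$ proves the theorem. ∎

## 5. Conclusions

The exponential convergence of the $k$-acci constants persists under any fixed number of fair coin tosses. It disappears once the algorithm has two buying times and may choose their probabilities. The gain from $k$ experts is then of order $1/k^2$, and it grows to order $1/k$ with about $k^{1/3}$ buying times. With zero error, beating $e/(e-1)$ takes exactly $\lfloor k/2\rfloor+1$ buying times.

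Two questions remain. We have no closed form for $\eta_{k,m}$ when $k\ge2m\ge4$. For non-zero error, Theorem 3 shows that more than $k/2$ buying times are needed to beat $e/(e-1)$, but we have not determined the exact number.
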